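# Convergence and Oscillation of Prices in Prediction Markets with Infinitely Many Traders

Claude

*Autonomous unpublished manuscript*

**Abstract** We study myopic traders who must keep their wealth non-negative and who trade, in any order, with a cost function based market maker. Prices are locally Lipschitz in the market state and initially positive. Sethi and Vaughan (2016) proved that the price of a binary security converges when finitely many risk-averse traders return at bounded intervals. We show that it converges for every countable population with finite total budget and continuous convex preferences that value cash. The budget condition cannot be weakened. With more outcomes, prices still converge if the population is finite. They also converge if prices are always positive and all but finitely many traders have relative risk aversion above a common positive bound. Some such restriction is needed: with four or more outcomes, risk-neutral traders with an arbitrarily small total budget can keep the logarithmic market scoring rule oscillating forever.

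**Keywords** Prediction markets · Automated market makers · Price convergence · Infinite populations

## 1 Introduction

An automated market maker can deal with anyone at any time, so a prediction market built on one needs no fixed roster of participants. Some traders return often, some bet once, and newcomers keep arriving. If the price is to serve as a forecast, one would like to know that it settles down under these conditions.

Sethi and Vaughan (2016) proved that it does when the roster is fixed. Their market has one binary security and finitely many expected utility maximizers. Utility is smooth and strictly concave, with infinite marginal utility at zero, and each trader returns at least once in every $m$ periods. Later work has admitted more outcomes and more general trading orders. As far as we know, all convergence theorems for this model keep the population finite.

In this paper we allow a countably infinite population with finite total budget, trading in an arbitrary order. Preferences need only be continuous, convex and increasing in cash. Prices are assumed to be locally Lipschitz in the market state and initially positive. We obtain three results.

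First, with two outcomes the price always converges (Theorem 1). This removes the finite population, the restriction on the order, and the smoothness, strict concavity and expected utility form of preferences. It also identifies exactly which budgets guarantee convergence, since any sequence of budgets with infinite sum permits oscillation, even under log utility.

Second, with any number of outcomes the price converges in two cases (Theorem 2). One is a finite population. The other is a market with always positive prices in which all but finitely many traders maximize expected utility with relative risk aversion at least some $\rho>0$.

Third, the bound $\rho>0$ cannot be replaced by $\rho=0$. With four or more outcomes, a suitable population of risk-neutral traders, arriving in a suitable order, prevents the logarithmic market scoring rule from converging (Theorem 3). Their total budget can be as small as we please. We do not settle whether this can happen with exactly three outcomes.

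Two strands of literature are closely related. The first concerns repeated trade with a market maker. The closest result is that of Gao et al. (2025), who prove convergence to a Pareto optimal allocation with many outcomes. They assume finitely many traders, each returning infinitely often, with utilities that are strictly concave except in the direction of cash. Unlike us, they also cover traders who may incur debts. Huang et al. (2026) prove convergence for two traders who alternate at a two-asset constant-function market maker. Carvalho (2017) and Tarnaud (2019) study limiting prices in binary markets. Frongillo and Reid (2015) and Dudík et al. (2017) obtain convergence rates for finitely many randomly ordered traders without wealth effects.

The second strand concerns exchange out of equilibrium (Uzawa 1962; Feldman 1973; Deride et al. 2023). From it we take the idea of using the monotonicity of utilities to constrain limit points. That idea is insufficient here, because every trader's gains can vanish while an ever-changing group keeps the price moving. Our additional step is to show that a single well-behaved cluster point must attract the whole price sequence. With two outcomes, almost every price is well behaved. Failures of convergence with infinitely many participants are familiar for projection algorithms (see Kong et al. 2018), but those examples have nothing like a finite total budget.

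## 2 The Model

There are $K\ge2$ outcomes, and for each there is a security paying one dollar if it occurs. The set $N$ of traders is $\{1,\dots,n\}$ or $\{1,2,\dots\}$. Trader $i$ starts with cash $y_i>0$. In period $t\ge1$ trader $k(t)$ faces the market. The map $k$ is unrestricted, so a trader may appear infinitely often, finitely often, or never.

**Assumption 1** The total budget $W=\sum_i y_i$ is finite.

The market state $q_t\in\mathbb R^K$ records the securities sold, with $q_0=0$. The market maker uses a cost function $C$, and the price vector is $\pi_t=\nabla C(q_t)$. A vector is *positive* if all its entries are.

**Assumption 2** $C$ is convex and differentiable. Its gradient is locally Lipschitz and takes values in the probability simplex, and $\pi_0$ is positive.

Let $x_{i,t}\in\mathbb R^K$ list the wealth of trader $i$ in each outcome. Thus $x_{i,0}=y_i\mathbf 1$, where $\mathbf 1$ is the vector of ones. If $i=k(t)$ buys the bundle $z\in\mathbb R^K$, then

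$$q_t=q_{t-1}+z,\qquad x_{i,t}=x_{i,t-1}+z-\big(C(q_t)-C(q_{t-1})\big)\mathbf 1. \tag{1}$$

Other positions are unchanged. The trader maximizes $U_i(x_{i,t})$ subject to $x_{i,t}\ge0$, breaking ties in any way.

**Assumption 3** Each $U_i:\mathbb R^K_+\to[-\infty,\infty)$ is continuous and quasiconcave, and $U_i(x+c\mathbf 1)>U_i(x)$ for all $x$ and all $c>0$.

This includes expected utility $\sum_\omega p_i(\omega)u_i(x(\omega))$, for any belief $p_i$ and any continuous, concave, strictly increasing $u_i$. Outcomes of probability zero are omitted from the sum. It also includes maxmin expected utility.

The model of Sethi and Vaughan, with prices in $[0,1]$ and an interior initial price, is a special case. If $\tilde C$ is their cost function, take $K=2$ and $C(q)=q(1)+\tilde C(q(2)-q(1))$.

The logarithmic market scoring rule (LMSR) of Hanson (2003), with liquidity $\lambda>0$, is
$$C(q)=\lambda\log\sum_\omega\pi_0(\omega)\exp(q(\omega)/\lambda).$$
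Under this rule, moving the price from $\pi$ to $\pi'$ changes a trader's wealth by

$$\lambda(\log\pi'-\log\pi), \tag{2}$$

with logarithms taken entrywise. Throughout, $|\cdot|$ is the Euclidean norm on vectors.

## 3 Examples

Both examples use the binary LMSR with $\lambda=1$ and $\pi_0=(1/2,1/2)$. The first shows that Assumption 1 is necessary.

**Example 1** Take any budgets with $\sum_i y_i=\infty$. Each trader has log utility and trades once. Suppose trader $i$ assigns probability $3/4$ to outcome 2 and leaves its price at $\theta\le3/5$. His first-order condition gives $x(2)/x(1)=3(1-\theta)/\theta\ge2$. He is no worse off than before, so $x(2)\ge y_i$. He has therefore raised the log odds of outcome 2 by $x(2)-x(1)\ge y_i/2$.

A long enough run of such traders takes the price above $3/5$. Symmetrically, traders with belief $1/4$ then take it below $2/5$. Alternating these runs prevents convergence.

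One might expect a finite total budget to force convergence because each large swing uses up a fixed amount of money. This is false.

**Example 2** Fix $m\ge2$. Traders $j=0,\dots,m$ are risk neutral, and trader $j$ assigns log odds $j/m$ to outcome 2. Traders $0$ and $m$ have budget 1, and the others have budget $1/m$. The order $1,2,\dots,m,m-1,\dots,0$ is repeated $m$ times.

Each trader moves the price to his belief if he can afford to. Let $L(s)$ be the vector of log prices at log odds $s$. Its entries are concave and 1-Lipschitz, so each move costs at most $1/m$ in either outcome. Over one cycle, a trader $0<j<m$ receives
$$2L(j/m)-L((j-1)/m)-L((j+1)/m)\ge0.$$
Hence every move is affordable. A total budget below 3 produces $m$ round trips between log odds 0 and 1.

The number of large swings thus has no bound in terms of $W$ and $C$ alone.

## 4 Wealth Bounds

Let $X_t=\sum_i x_{i,t}$. The first lemma says that a price movement requires a change in aggregate wealth whose value is at least quadratic in the movement. All proofs are in the Appendix.

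**Lemma 1** *The vectors $X_t$ lie in the compact set $\mathcal X=\{X\ge0:C(X)=C(0)+W\}$, and $\pi_t=\nabla C(X_t)$. Optimal trades exist. There is $\alpha>0$ such that, for all $s$ and $t$,*

$$\pi_t\cdot(X_t-X_s)\ge\alpha|\pi_t-\pi_s|^2. \tag{3}$$

Next, the price at which a trader leaves the market supports his position. Smooth versions of this observation appear in Sethi and Vaughan (2016) and Chakraborty and Das (2015).

**Lemma 2** *If $i=k(t)$, $x\ge0$ and $U_i(x)\ge U_i(x_{i,t})$, then $\pi_t\cdot x\ge\pi_t\cdot x_{i,t}$.*

A trader can always decline to trade, so $U_i(x_{i,t})$ is non-decreasing in $t$. Let $\bar U_i$ be its limit, and define

$$A_i=\{x\ge0:U_i(x)\ge\bar U_i\},\qquad w_i=\min_{x\in A_i}\|x\|_1,\qquad H_i(\pi)=\operatorname*{argmin}_{x\in A_i}\pi\cdot x .$$

The closed set $A_i$ contains every cluster point of the bounded sequence $x_{i,t}$, so it is non-empty. The set $H_i(\pi)$ is the trader's compensated demand at his limiting utility.

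A trader with a tiny budget may become rich. Nevertheless, the numbers $w_i$ give a summable bound on the value of positions at the times when their owners trade.

**Lemma 3**

1. $\sum_i w_i<\infty$.
2. *If $i=k(t)$, then $\pi_t\cdot x_{i,t-1}\le\pi_t\cdot x_{i,t}\le w_i$.*
3. *If $t_n\to\infty$, $k(t_n)=i$ and $\pi_{t_n}\to\pi$, then all cluster points of $x_{i,t_n-1}$ and of $x_{i,t_n}$ lie in $H_i(\pi)$.*
4. $|\pi_t-\pi_{t-1}|\to0$.
5. *If $\pi$ is positive and $x\in H_i(\pi)$, then $U_i(x)=\bar U_i$, and $x$ maximizes $U_i$ over $\{x'\ge0:\pi\cdot x'\le\pi\cdot x\}$.*

## 5 Convergence

For a positive price vector $\pi$ and small $r>0$, let $d_i(\pi,r)$ be the diameter of the union of the sets $H_i(\pi')$ over price vectors with $|\pi'-\pi|\le r$. Call $\pi$ *regular* if

$$\lim_{m\to\infty}\ \limsup_{r\downarrow0}\ \frac1r\sum_{i>m}d_i(\pi,r)=0. \tag{4}$$

This says that traders far down the list have little combined sensitivity to prices near $\pi$. Any finite number of traders may have discontinuous demand there.

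**Lemma 4** *Let $\pi^*$ be a cluster point of $\{\pi_t\}$. If $N$ is finite, or if $\pi^*$ is regular, then $\pi_t\to\pi^*$.*

The proof looks backward from a date when the price is near $\pi^*$ to the last date when it was more than $r$ away. By (3), the traders active in between must have gained value of order $r^2$. In the limit, a trader contributes only if his latest exit price is within $r$ of $\pi^*$ without being equal to it. Any fixed trader fails this test when $r$ is small, and by (4) the remaining traders contribute too little.

With two outcomes, compensated demands are monotone functions of one variable, and the differentiation theorem for measures applies to their sum.

**Lemma 5** *If $K=2$, then $(1-\theta,\theta)$ is regular for Lebesgue almost every $\theta\in(0,1)$.*

A price sequence with vanishing steps that fails to converge has an interval of cluster points, and one of these must be regular. This gives the main result.

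**Theorem 1** *Under Assumptions 1–3, if $K=2$, the sequence $\{\pi_t\}$ converges for every trading order.*

With more outcomes, the cluster points may fill a set of measure zero. Risk aversion closes this gap. Say that trader $i$ is *$\rho$-risk averse* if he maximizes expected utility with a function $u_i$ that is twice differentiable on $(0,\infty)$ and satisfies $u_i'>0$ and $-su_i''(s)/u_i'(s)\ge\rho$.

**Lemma 6** *If for some $\rho>0$ all but finitely many traders are $\rho$-risk averse, then every positive price vector is regular.*

**Theorem 2** *Under Assumptions 1–3, for any $K$ and any trading order, $\{\pi_t\}$ converges in each of the following cases:*

1. *$N$ is finite.*
2. *$\nabla C(q)$ is positive for all $q$, and for some $\rho>0$ all but finitely many traders are $\rho$-risk averse.*

The first case permits risk neutrality, kinks and indifference among trades. Its proof needs only differentiability of $C$ in place of the Lipschitz condition. The second case covers the LMSR with any population whose constant relative risk aversion coefficients are bounded away from zero.

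## 6 Limiting Portfolios

Traders who keep returning are asymptotically content with their positions at the limiting price.

**Proposition 1** *Suppose that $\pi_t\to\bar\pi$, that $\bar\pi$ is positive, and that trader $i$ appears infinitely often. Then every cluster point $\bar x$ of $\{x_{i,t}\}$ maximizes $U_i$ over $\{x\ge0:\bar\pi\cdot x\le\bar\pi\cdot\bar x\}$. If $U_i$ is strictly quasiconcave on $A_i$, then $\{x_{i,t}\}$ converges.*

## 7 Persistent Oscillation

We now show that the restriction to two outcomes in Theorem 1, and the condition on risk aversion in Theorem 2, cannot simply be dropped.

**Theorem 3** *Let $K\ge4$, and let $C$ be an LMSR with any liquidity and any positive initial price. For every $\varepsilon>0$ there are a countable population of risk-neutral traders with total budget less than $\varepsilon$, and a trading order, such that $\{\pi_t\}$ does not converge.*

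Example 2 suggests the mechanism. A ladder of traders with closely spaced beliefs can carry the price back and forth at little loss. To do this forever, however, one needs ever finer ladders, and each ladder requires a budget proportional to its length.

Four outcomes make it possible to reuse a short ladder. Raising the log price of one outcome relative to the others is the same as lowering the other three. If those three are lowered in turn by small amounts, their relative prices repeat the same small loop, so one short ladder serves the whole movement. Applying this substitution recursively gives ladders of summable total length. The limiting path is a fractal curve, in the spirit of Whitney's (1935) arc of critical points.

## 8 Conclusions

In a binary market, price convergence requires neither a fixed population nor any regularity in the order of trade. For myopic traders with convex preferences, a finite total budget is exactly the condition on budgets that guarantees it. With four or more outcomes that condition is no longer enough, although a uniform amount of risk aversion restores convergence when prices stay positive.

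Several questions remain. We do not know whether Theorem 1 extends to three outcomes. The construction behind Theorem 3 uses an adversarial order and risk-neutral traders, many of whom consider only two outcomes possible. It does not decide what happens under random arrivals, or when all traders are strictly risk averse without a common bound. Finally, the proofs give no rate of convergence, and Example 2 rules out a bound on the number of swings that depends only on the total budget and the cost function.

## Appendix

**Proof of Lemma 1** The entries of $\nabla C$ sum to one, so $C(q+c\mathbf 1)=C(q)+c$. Summing (1) gives $X_t=q_t+(W+C(0)-C(q_t))\mathbf 1$. Hence $X_t\in\mathcal X$ and $\pi_t=\nabla C(X_t)$. By convexity, $\pi_0\cdot X\le W$ on $\mathcal X$, so $\mathcal X$ is compact.

By (1), the positions available to $i=k(t)$ are exactly those $x\ge0$ with $X_{t-1}-x_{i,t-1}+x\in\mathcal X$. They form a non-empty compact set, so an optimum exists.

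Inequality (3) is the standard co-coercivity estimate. Let $\Lambda\ge2$ be a Lipschitz constant for $\nabla C$ on the points within distance 1 of $\mathcal X$, and put $u=(\pi_t-\pi_s)/\Lambda$. Then

$$C(X_t)+\pi_t\cdot(X_s+u-X_t)\le C(X_s+u)\le C(X_s)+\pi_s\cdot u+\tfrac\Lambda2|u|^2 .$$

Since $C(X_t)=C(X_s)$, this gives (3) with $\alpha=1/(2\Lambda)$. □

**Proof of Lemma 2** Suppose $\pi_t\cdot(x-x_{i,t})<0$. For small $\delta\in(0,1)$, the number
$$c=C(X_t)-C\big(X_t+\delta(x-x_{i,t})\big)$$
is positive. The position $x_{i,t}+\delta(x-x_{i,t})+c\mathbf 1$ was then available in period $t$. By Assumption 3 it is strictly preferred to $x_{i,t}$, a contradiction. □

**Proof of Lemma 3** We have $w_i\le\liminf_t\|x_{i,t}\|_1$. By Fatou's lemma, $\sum_iw_i\le\max_{X\in\mathcal X}\|X\|_1$, which proves part 1.

If $i=k(t)$, then (3) with $s=t-1$, together with Lemma 2, gives

$$\pi_t\cdot x_{i,t-1}\le\pi_t\cdot x_{i,t}\le\pi_t\cdot x\qquad\text{for all }x\in A_i. \tag{5}$$

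Taking $x$ with $\|x\|_1=w_i$ proves part 2. Passing to the limit in (5) proves part 3, since cluster points lie in $A_i$.

If part 4 fails, then (3) gives some $\delta>0$ such that $\pi_t\cdot(X_t-X_{t-1})\ge\delta$ infinitely often. In each such period $w_{k(t)}\ge\delta$, so one trader $i$ accounts for infinitely many of them. Along a subsequence of these periods, $\pi_t$, $x_{i,t-1}$ and $x_{i,t}$ converge. By part 3 the two limiting positions have equal value at the limiting price, a contradiction.

For part 5, note that $\bar U_i\ge U_i(y_i\mathbf 1)>U_i(0)$. Any $x'$ with $U_i(x')>\bar U_i$ is therefore non-zero and can be scaled down within $A_i$. It follows that $x'$ costs strictly more than the points of $H_i(\pi)$. Both claims follow. □

**Proof of Lemma 4** Suppose that $|\pi_t-\pi^*|>r_0>0$ infinitely often. Choose $t_n\to\infty$ with $\pi_{t_n}\to\pi^*$. For each trader $i$ who ever appears, let $\tau_{i,n}$ be his last appearance up to period $t_n$, which is defined for large $n$. By a diagonal argument, we may assume that $\pi_{\tau_{i,n}}$ converges to some $\pi^i$ for every such $i$.

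Fix $r\in(0,r_0)$. If $N$ is infinite, take $r$ so small that every price within $r$ of $\pi^*$ has all entries at least some $\eta>0$. Let $s_n$ be the last period before $t_n$ with $|\pi_{s_n}-\pi^*|>r$. Then $s_n\to\infty$. For large $n$, all prices in the window $(s_n,t_n]$ are within $r$ of $\pi^*$. Put

$$b_{i,n}=\pi_{t_n}\cdot(x_{i,t_n}-x_{i,s_n}),\qquad b_i=\limsup_n b_{i,n}.$$

By (3), $\liminf_n\sum_ib_{i,n}\ge\alpha r^2$.

If $i$ does not appear in the window, then $b_{i,n}=0$. If he does and $N$ is infinite, Lemma 3(2) gives $b_{i,n}\le\|x_{i,\tau_{i,n}}\|_1\le w_i/\eta$. These upper bounds are summable, so the reverse Fatou lemma yields

$$\alpha r^2\le\sum_i b_i. \tag{6}$$

For finite $N$, (6) needs no such bound.

Suppose $b_i>0$. Take a subsequence along which $b_{i,n}\to b_i$ and $i$ appears in each window, and let $\sigma_n$ be his first appearance there. After passing to a further subsequence,

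$$\pi_{\sigma_n}\to\pi',\qquad x_{i,s_n}=x_{i,\sigma_n-1}\to x',\qquad x_{i,t_n}=x_{i,\tau_{i,n}}\to x .$$

Both $\pi'$ and $\pi^i$ are within $r$ of $\pi^*$. By Lemma 3(3), $x'\in H_i(\pi')$ and $x\in H_i(\pi^i)$. Since $x'\in A_i$, we have $\pi^i\cdot(x-x')\le0$, and so

$$0<b_i=\pi^*\cdot(x-x')\le(\pi^*-\pi^i)\cdot(x-x'). \tag{7}$$

Thus $0<|\pi^i-\pi^*|\le r$.

The points $\pi^i$ do not depend on $r$. For each $m$ and all sufficiently small $r$, it follows that $b_i\le0$ for every $i\le m$. If $N$ is finite, this contradicts (6). Otherwise (7) gives $b_i\le r\,d_i(\pi^*,r)$, and (6) implies
$$\alpha r\le\sum_{i>m}d_i(\pi^*,r)$$
for each $m$ and all sufficiently small $r$. This contradicts (4). □

**Proof of Lemma 5** Define $E_i(\theta)=\inf_{x\in A_i}(1-\theta,\theta)\cdot x$. This function is concave on $[0,1]$, with values in $[0,w_i]$. Let $\mu_i$ be the non-negative measure $-E_i''$ on $(0,1)$. On $[\eta,1-\eta]$ the one-sided slopes of $E_i$ are at most $w_i/\eta$ in absolute value, so

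$$\mu_i([\eta,1-\eta])\le2w_i/\eta. \tag{8}$$

Let $0<\theta\le\theta'<1$, and let $x$ and $x'$ be compensated demands at the corresponding prices. Then $z=x(2)-x(1)$ and $z'=x'(2)-x'(1)$ are supergradients of $E_i$ at $\theta$ and $\theta'$. Hence $|z-z'|\le\mu_i([\theta,\theta'])$.

The affine function $s\mapsto(1-s,s)\cdot(x-x')$ has slope $z-z'$. It is non-positive at $\theta$ and non-negative at $\theta'$, so it vanishes somewhere in $[0,1]$. Its values at 0 and 1 are the entries of $x-x'$, which shows that $\|x-x'\|_1=|z-z'|$. Therefore, for small $r$,

$$d_i\big((1-\theta,\theta),r\big)\le\mu_i([\theta-r,\theta+r]).$$

By (8), the measure $\nu_m=\sum_{i>m}\mu_i$ is locally finite. Lebesgue's differentiation theorem states that, for almost every $\theta$, the ratio $\nu_m([\theta-r,\theta+r])/(2r)$ converges as $r\downarrow0$ to the density $f_m(\theta)$ of the absolutely continuous part of $\nu_m$. These densities decrease with $m$ almost everywhere, and

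$$\int_\eta^{1-\eta}f_m\le\frac2\eta\sum_{i>m}w_i\to0 .$$

Thus $f_m\to0$ almost everywhere, which gives (4). □

**Proof of Theorem 1** By Lemma 3(4), every number between $\liminf\pi_t(2)$ and $\limsup\pi_t(2)$ is a cluster point of $\pi_t(2)$. If these two limits differ, Lemma 5 provides a regular cluster point. Lemma 4 then gives convergence, a contradiction. □

**Proof of Lemma 6** Fix a positive $\pi$. Choose $\eta>0$ such that, for all small $r$, prices within $r$ of $\pi$ have entries at least $\eta$. Let $\pi'$ and $\pi''$ be two such prices, and let $\delta=\|\log\pi'-\log\pi''\|_\infty\le2r/\eta$.

Let $i$ be $\rho$-risk averse, and take $x'\in H_i(\pi')$ and $x''\in H_i(\pi'')$. Both vectors have $\ell_1$ norm at most $w_i/\eta$, and both vanish outside the support $S$ of $p_i$. Since $s^\rho u_i'(s)$ is non-increasing, $u_i'(s)\to\infty$ as $s\downarrow0$. By Lemma 3(5), both vectors are therefore positive on $S$ and satisfy the first-order conditions there. Hence, for some constant $\xi$,

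$$\log u_i'(x'(\omega))-\log u_i'(x''(\omega))=\xi+\log\pi'(\omega)-\log\pi''(\omega),\qquad\omega\in S.$$

The two positions have equal utility, so the left side is non-negative for some $\omega\in S$ and non-positive for some $\omega\in S$. It follows that $|\xi|\le\delta$. The bound on risk aversion now gives $|\log x'(\omega)-\log x''(\omega)|\le2\delta/\rho$ on $S$. Consequently,

$$\|x'-x''\|_1\le\frac{2\delta}\rho\big(\|x'\|_1+\|x''\|_1\big)\le\frac{8w_ir}{\rho\eta^2}.$$

Summability of the $w_i$ gives (4). □

**Proof of Theorem 2** The prices have a cluster point. In case 1, apply Lemma 4. In case 2, the cluster point lies in the compact set $\nabla C(\mathcal X)$ and so is positive. Apply Lemmas 6 and 4.

In case 1 the proof of Lemma 4 uses (3) only to show that $\pi_t\cdot(X_t-X_s)$ is non-negative, and bounded away from zero when $|\pi_t-\pi_s|$ is. For differentiable $C$ this follows from convexity and compactness. Indeed, if $X,X'\in\mathcal X$ and $\nabla C(X)\cdot(X-X')=0$, then $\nabla C(X)$ is a subgradient at $X'$ and hence equals $\nabla C(X')$. □

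**Proof of Proposition 1** The position $x_{i,t}$ is the one chosen at the trader's latest appearance, and the dates of these appearances tend to infinity. By Lemma 3(3), every cluster point lies in $H_i(\bar\pi)$. Lemma 3(5) gives the first claim. Under strict quasiconcavity, the midpoint of two distinct cluster points would have the same value and higher utility, which is impossible. □

**Proof of Theorem 3** By rescaling wealth we may take $\lambda=1$. We first reduce the theorem to an accounting problem, then establish two elementary operations, and finally give the recursive construction.

*Step 1: Scripts.* By (2), a risk-neutral trader with belief $p$ chooses the new price $\pi'$ to maximize $p\cdot\log\pi'$, subject to non-negative wealth. We use two kinds of trader.

- A *visitor* trades once. If he has a positive belief $\pi'$ and faces the price $\pi$, he moves the price to $\pi'$, provided that his budget is at least $\|\log\pi'-\log\pi\|_\infty$. We call this number his *cost*.
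- A *dealer* has a belief supported on two outcomes $a,b$, and holds no wealth in any other outcome. He therefore cannot lower any other price. If he can afford it, his best trade leaves the other prices unchanged and divides $\pi(a)+\pi(b)$ in the ratio of his belief. We refer to this trade as a *call* of the dealer.

In both cases the optimal new price is unique, by Gibbs' inequality.

A *script* is a sequence of visits and calls carried out without regard to budgets. A change in a dealer's wealth is a *posting*, and the sum of his postings to date is his *balance*. His *exposure* is the supremum over time of the $\ell_\infty$ norm of his balance. The *cost* of a script is the sum of all exposures and visitors' costs.

**Lemma 7** *Given a script of finite cost $\Gamma$, there are risk-neutral traders, endowed with cash totaling at most $5\Gamma$, and a trading order whose prices include those of the script as a subsequence.*

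*Proof* Discard trades that do not move the price, and give each visitor his cost. Consider a dealer with exposure $E>0$, whose first call moves the price from $\pi$ to $\pi'$. Let $x$ equal $2E$ on his two outcomes and zero elsewhere. Define his budget $y\in(0,2E]$ by
$$\exp(-y)=\sum_\omega\pi'(\omega)\exp(-x(\omega)).$$

Just before his first call, insert a visitor who moves the price to $\pi''(\omega)=\pi'(\omega)\exp(y-x(\omega))$. This visitor costs at most $3E$. By (2), a trader holding $y\mathbf 1$ at price $\pi''$ has the same opportunities as one holding $x$ at price $\pi'$. The dealer's optimal trade therefore leads to price $\pi'$ and position $x$.

Afterwards his position is $x$ plus the difference of two of his balances. This is non-negative, so all his later calls are affordable. □

It remains to find a script of arbitrarily small cost whose prices do not converge. Our script never changes prices beyond the fourth, and its postings are unaffected by conditioning prices on the first four outcomes. We may thus take $K=4$.

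*Step 2: Coordinates and errors.* Describe prices by points $v\in\mathbb R^4$, taken modulo $\mathbf 1$, with $\pi_a(v)\propto\pi_0(a)\exp(v_a)$. In the rest of the proof, letter subscripts on $\pi$ denote outcomes. Let $L(v)=\log\pi(v)$, and let $\mathbf 1_a$ be the $a$th unit vector. All points used satisfy $|v_a-v_b|\le3$. Constants in $O(\cdot)$ depend only on $\pi_0$ unless stated otherwise.

Regard the outcomes as the vertices of a complete graph. For each edge $ab$ and each real $\kappa$ there is one dealer, whose call sets $v_a-v_b=\kappa$. He is *active* at points where this equality already holds. Only countably many dealers will be used. Put

$$F_{ab}=\frac{\mathbf 1_a}{\pi_a}-\frac{\mathbf 1_b}{\pi_b},\qquad g_a=\pi_a(1-\pi_a).$$

For any spanning tree, the vectors $F_e(v)$ on its edges form a basis of $\{z:\pi(v)\cdot z=0\}$. We have $\sum_e\phi_eF_e(v)=0$ exactly when the flow $\phi$ is a circulation. Also,

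$$\partial_aL=\mathbf 1_a-\pi_a\mathbf 1=\sum_{b\ne a}\pi_a\pi_bF_{ab},\qquad\sum_a\partial_aL=0. \tag{9}$$

An *exchange at $v$* posts $\phi_eF_e(v)$ to the dealer active at $v$ on each edge $e$, where $\phi$ is a circulation. It leaves the price unchanged. An exchange is a bookkeeping entry, which we will later imitate by actual trades.

We will repeatedly cut a sequence of postings into consecutive finite pieces and replace each piece by another. For a given dealer and piece, define two quantities.

- The *residue* is the distance between the old and new totals.
- The *margin* is the greatest distance from a new partial sum to the convex hull of zero and the old partial sums.

The dealer's *error* is the sum of his residues plus the supremum of his margins. By convexity of the norm, his exposure grows by at most his error. The *total error* is the sum of these errors over dealers, plus the costs of any visitors introduced.

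*Step 3: Two elementary operations.*

**Lemma 8** *Let $v'=v\pm h\mathbf 1_a$ with $0<h\le1$. Let $T$ be a spanning tree, and write $\partial_aL(v')=\sum_{e\in T}\phi_eF_e(v')$. There is a finite script from $v$ to $v'$ that uses only the dealers on $T$ active at $v'$ and one visitor of arbitrarily small cost. The dealer on $e$ receives $\pm h\phi_eF_e(v')+O(h^2)$ in total, and his partial sums are $O(h)$.*

*Proof* Call the three dealers in rotation. We use the cyclic projection argument of Csiszár (1975). Let $\pi'=\pi(v')$, and let $D$ be the relative entropy of $\pi'$ with respect to the current price. Initially $D=O(h^2)$.

A call reduces $D$ by the value at $\pi'$ of its posting. This value equals the $\pi'$-probability of the dealer's two outcomes, multiplied by the relative entropy of his belief with respect to their current conditional price. In particular it is non-negative.

Thus $D$ is non-increasing. By Pinsker's inequality and the bound on $D$, log prices stay within $O(h)$ of $L(v')$. The reductions in $D$ are summable, so the price changes tend to zero. All three dealers are therefore active at any cluster point, and the price converges to $\pi'$.

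Each balance is supported on the dealer's edge and has value between $0$ and $O(h^2)$ at $\pi'$. It therefore has the form $\psi_eF_e(v')+O(h^2)$. The sum of the balances is the change in log prices, which is always $O(h)$ and converges to $\pm h\,\partial_aL(v')+O(h^2)$. Since the $F_e(v')$ are linearly independent, $\psi_e=O(h)$ at all times, and eventually $\psi_e=\pm h\phi_e+O(h^2)$. Stop at a late time and let a visitor complete the move. □

**Lemma 9** *An exchange at a point $v$ with all $|v_a-v_b|\le2$ can be replaced by a finite script from $v$ to $v$ with arbitrarily small total error.*

*Proof* In this proof, constants may depend on the exchange. Its circulation is a sum of at most three circulations around triangles. Consider one of them, of strength $\theta>0$ around $b\to c\to d\to b$, and let $a$ be the fourth outcome. By (9),

$$\begin{aligned}\partial_aL&=g_aF_{ab}+\pi_a(\pi_c+\pi_d)F_{bc}+\pi_a\pi_dF_{cd}\\&=g_aF_{ab}+\pi_a(\pi_c+\pi_d)F_{bd}+\pi_a\pi_cF_{dc}.\end{aligned}$$

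The difference between these decompositions is a circulation of strength $\pi_a(\pi_c+\pi_d)$ around the triangle.

For a large integer $J$, put $R=\theta/(J\pi_a(\pi_c+\pi_d))$, evaluated at $v$. Using Lemma 8, raise $v_a$ by $R$ in $J$ equal steps with the tree $\{ab,bc,cd\}$. Then retrace these steps with the tree $\{ab,bd,dc\}$.

The three dealers on the triangle stay active throughout this excursion. They receive $1/J$ of the desired triangle postings, up to $O(J^{-2})$, and their partial sums are $O(1/J)$. The excursion also uses $J+1$ dealers on $ab$, each with partial sums $O(J^{-2})$. For all but the two at the ends, the outward and return postings cancel up to $O(J^{-4})$.

Perform the excursions for the triangles in turn, and repeat this $J$ times. The dealers active at $v$ and the end dealers, a bounded number in all, each have error $O(1/J)$. The other $O(J)$ dealers each have error $O(J^{-2})$. Choose the visitors to have total cost at most $1/J$, and take $J$ large. □

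*Step 4: Ledgers.* Fix $h_0\in(0,1]$ and let $h_n=4^{-n}h_{n-1}$. A *stroke of level $n$* changes one coordinate $v_a$ by $\pm h_n$, in steps of length $h_{n+1}$. It comes with an *omitted outcome* $c\ne a$ and a tree $T$ on the three outcomes other than $a$. Let $b,d$ be the two outcomes other than $a$ and $c$, and put

$$\phi_{ab}=\tfrac12(g_a+g_b-g_d),\qquad\phi_{ad}=\tfrac12(g_a+g_d-g_b). \tag{10}$$

Because $\phi_{ab}+\phi_{ad}=g_a$, there are unique coefficients on the two edges of $T$ that complete a decomposition $\partial_aL=\sum_e\phi_eF_e$. Only finitely many coefficient functions arise in this way, and all are smooth.

A step of the stroke from $v$ to $v'=v\pm h\mathbf 1_a$ first posts $\pm\frac h2\phi_e(v)F_e(v)$ to the dealers active at $v$. It then posts $\pm\frac h2\phi_e(v')F_e(v')$ to those active at $v'$. The dealers used on $ab$ and $ad$ are the stroke's *moving dealers*. The three dealers on $bc$, $cd$ and $bd$ that stay active throughout are its *standing dealers*. Nothing is posted on $ac$.

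We define finite sequences of strokes and exchanges, called *ledgers*. Ledger 0 is any single stroke of level 0 from $0$ to $h_0\mathbf 1_1$. To obtain ledger $n+1$, keep the exchanges of ledger $n$ and replace every step of every stroke by a *block*. For a step from $v$ to $v'=v+\sigma h\mathbf 1_a$, with $\sigma=\pm1$ and $h=h_{n+1}$, the block consists of:

1. an exchange at $v$;
2. three strokes of level $n+1$ that change $v_b$, $v_c$, $v_d$, in that order, by $-\sigma h$, each omitting $a$, with respective trees $\{ad,dc\}$, $\{ab,ad\}$, $\{ab,bc\}$;
3. an exchange at $v'$.

The three strokes end at $v'$ modulo $\mathbf 1$. Hence every ledger runs from $0$ to $h_0\mathbf 1_1$, and its coordinate differences never exceed $\sum_nh_n<2$ in absolute value.

Let $M_n$ be the number of strokes in ledger $n$, so that $M_nh_n=3^nh_0$. Put

$$\gamma_0=h_0,\qquad\gamma_{n+1}=M_nh_{n+1}=3^n4^{-n-1}h_0,\qquad\text{so that }\sum_n\gamma_n=2h_0 .$$

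Let $m_n$ be the number of distinct moving dealers in ledger $n$. Along a stroke of level $n$, the differences among $v_b,v_c,v_d$ are constant. All blocks replacing its steps therefore use the *same* moving dealers, of whom there are at most $3(h_{n+1}/h_{n+2}+1)$. Together with a direct count for ledger 0, this gives

$$m_nh_{n+1}\le6\gamma_n\qquad\text{for all }n\ge0. \tag{11}$$

**Lemma 10** *The exchanges in the blocks can be chosen so that the passage from ledger $n$ to ledger $n+1$ has total error $O(\gamma_n+\gamma_{n+1})$.*

*Proof* Consider one block, and write $h=h_{n+1}$ and $h'=h_{n+2}$.

First consider the postings on the moving edges of its three strokes. Each of the differences $v_b-v_c$, $v_b-v_d$ and $v_c-v_d$ crosses an interval of length $h$ once in each direction. The coefficient (10) is symmetric in the endpoints of the edge, while $F_{cb}=-F_{bc}$, and likewise for the other edges. The two crossings thus make opposite postings, except that these are evaluated at points $O(h)$ apart. Each of the $O(h/h')$ dealers involved has partial sums $O(h')$ and total $O(hh')$. These totals sum to $O(h^2)$ in norm.

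Next consider the postings on the three trees. They go to just four dealers: the one on $ad$ active at $v$, the one on $ab$ active at $v'$, and the old stroke's standing dealers on $bc$ and $cd$. Up to $O(h^2)$, they total $\sigma h\psi_eF_e(v)$, where $-\psi_e$ is the sum of the three strokes' tree coefficients on $e$ at $v$. The moving terms cancel at $v$, so (9) gives

$$\sum_e\psi_eF_e(v)=\partial_aL(v). \tag{12}$$

The $a$th entry of $\partial_bL$ shows that the first stroke has coefficient $-\pi_a\pi_b$ on $ad$. The $d$th entry of $\partial_cL$ shows that the second has coefficient $\pi_c\pi_d-\frac12(g_c+g_d-g_b)$ on $ad$. Using the identity $g_c+g_d-2\pi_c\pi_d=g_a+g_b-2\pi_a\pi_b$, we obtain

$$\psi_{ad}=\pi_a\pi_b-\pi_c\pi_d+\tfrac12(g_c+g_d-g_b)=\tfrac12g_a .$$

By (12), $\psi_{ab}=\frac12g_a$ as well.

Now let $\phi$ be the coefficients of the old stroke, evaluated at $v$. At $v$, use the circulation $a\to b\to d\to a$ of strength $\sigma h\phi_{ab}/2$. At $v'$, use the circulation $a\to d\to b\to a$ of strength $\sigma h\phi_{ad}/2$. Since $\phi_{ab}+\phi_{ad}=g_a$, the four dealers on $ab$ and $ad$ active at $v$ or $v'$ then receive what the old step gave them, up to $O(h^2)$.

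The remaining discrepancy in coefficients lies on the triangle $bcd$. By (12) it is a circulation, of size $O(h)$. Remove it by adding its negative to the exchange at $v'$.

The residues of the block now sum to $O(h^2)$. There are $M_nh_n/h$ blocks, so all residues together are $O(M_nh)=O(\gamma_{n+1})$.

A dealer's margin has at most two contributions. One is $O(h)$, if he is a moving or standing dealer of ledger $n$. The other is $O(h')$, if he is a moving dealer of ledger $n+1$. By (11), the sum over dealers of their largest margins is

$$O\big((m_n+3M_n)h+m_{n+1}h'\big)=O(\gamma_n+\gamma_{n+1}).\qquad\square$$

Let $E_n(\ell)$ be the exposure of dealer $\ell$ in ledger $n$. Ledger 0 has total exposure $O(h_0)$, so Lemma 10 gives

$$\sum_\ell\sup_nE_n(\ell)=O(h_0). \tag{13}$$

*Step 5: Execution.* Let *round $n$* be ledger $n$ followed by its reversal, with all postings negated. The reversal of a stroke is a stroke, and that of an exchange is an exchange. Every balance returns exactly to zero at the end of a round. Thus, if rounds $0,1,2,\dots$ are performed in succession, the sum of the exposures is the left side of (13).

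We turn round $n$ into a script. Consider one of its strokes, passing through $v^0,\dots,v^J$ with steps $\sigma h\mathbf 1_a$, where $h=h_{n+1}$. Let $P_j$ denote the postings $\sigma h\phi_e(v^j)F_e(v^j)$ to the dealers active at $v^j$. The stroke posts

$$\tfrac12P_0+P_1+\dots+P_{J-1}+\tfrac12P_J .$$

Carry out its $j$th step by Lemma 8, using the tree $T\cup\{ab\}$. Follow this by the exchange at $v^j$ that converts the tree coefficients into $\phi_e(v^j)$. This exchange has size $O(h)$ and does not involve $ac$. The step then posts $P_j+O(h^2)$.

After $j$ steps, the new and old totals differ by $\frac12(P_j-P_0)+O(jh^2)$, where the last term is summed in norm over dealers. Since $Jh=h_n\le1$, the residues of the stroke sum to $O(h)$. Its margins are $O(h)$ and are confined to its moving and standing dealers. By (11), these replacements contribute total error

$$O\big(M_nh+(m_n+3M_n)h\big)=O(\gamma_n+\gamma_{n+1})$$

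in round $n$. The round now contains finitely many exchanges, which we replace using Lemma 9. We choose these replacements, and the visitors from Lemma 8, to add total error at most $\gamma_{n+1}$.

Concatenating the executed rounds gives a script. By (13) and the summability of $\gamma_n$, its cost is $O(h_0)$. In every round it passes through both $\pi(0)$ and $\pi(h_0\mathbf 1_1)$, which are distinct. Taking $h_0$ small and applying Lemma 7 completes the proof of Theorem 3. □
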